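\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Rounds versus Volume in One-ported Allreduce:\\
  The Exact Trade-off for Powers of Two, and Bounds for all $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Allreduce on $p$ processors can be done in $\ceil{\log_2 p}$ rounds
  by sending a full vector in each round, or in twice as many rounds by
  sending less than two vectors per processor. We study what is
  possible in between, for synchronous, one-ported algorithms with a
  data-independent communication pattern. For $p=2^q$ and $0\leq k\leq
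  q-2$, the least communication volume achievable in $q+k$ rounds is
  exactly $2+(q-k-2)2^{-k}$ vectors. The lower bound allows arbitrary
  coding of the messages and holds for every commutative reduction
  operator with a neutral element on a finite domain. With a matching
  bound on computation, it follows that the classical hybrid of
  recursive halving and doubling has exactly optimal time in the linear
  $\alpha,\beta,\gamma$ cost model among operator-independent
  algorithms, when $p$ is a power of two that divides the vector length.

  For general $p$ and $R$ rounds, let $\sigma=2^R/p$ and $K=p^2/2^R$.
  Two new algorithms and our lower bounds show that for large $K$ the
  least volume is $2+(\log_2K+O(\log\log K))/\floor{\sigma}$, except
  possibly when $\sigma<\log_2 K$ lies within $1/\log_2K$ of an
  integer. Finally, for sums in a finite group, the optimal volume
  $2-2/p$ takes exactly $2\ceil{\log_2p}$ rounds for odd $p$ and one
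  round less for even $p$.
\end{abstract}

\section{Introduction}

In the \emph{allreduce} operation, each of $p\geq 2$ processors $r,
0\leq r<p$, has a vector $V_r$ of $m$ elements, and every processor must
obtain
\[
  W=\bigoplus_{r=0}^{p-1}V_r
\]
for an associative, commutative operator $\oplus$ applied element by
element. The operation is standardized as
\textsf{MPI\_Allreduce}~\cite{MPI}. We consider it in the fully
connected, one-ported send/receive model~\cite{Bruck97}. Communication
proceeds in synchronous rounds, in each of which a processor can send
one message and receive one message. An algorithm is judged by its
number of \emph{rounds} and by its \emph{volume}, the sum over the
rounds of the size of the longest message, measured in vectors.
Throughout, $q=\ceil{\log_2p}$.

Either measure alone is well understood. The least number of rounds is
$q$, and it is attained with volume $q$ by Bar-Noy, Kipnis and
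Schieber~\cite{BKS93}, see also~\cite{BruckHo93}. The least volume for
algorithms that send partial results is $2-2/p$~\cite{PatarasukYuan09}.
Tr\"aff~\cite{Traff24}, whose paper is our starting point, attains this
volume for every $p$ in $2q$ rounds on a circulant graph. His
reduce-scatter algorithm is optimal in both measures at once. For
allreduce he notes only the lower bound of $q$ rounds, so that two
questions remain. Are $2q$ rounds necessary for optimal volume? And what
is the least volume for each smaller number of rounds? The second
question decides which algorithm is fastest for a given vector length.

Algorithms between the two extremes have long been known. For $p=2^q$,
the hybrid algorithm of van de Geijn~\cite{vdG94} halves the vector $k$
times, runs recursive doubling on the pieces and reassembles them. It
takes $q+k$ rounds and has volume $2+(q-k-2)2^{-k}$. Extensions to other
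$p$ appear in~\cite{BruckHo93,RabenseifnerTraff04}. Kolmakov and
Zhang~\cite{KolmakovZhang20} use $2q-j$ rounds and volume
$(2(p-1)+(2^j-1)(q-1))/p$ for any $p$ and $0\leq j<q$.

We know of no earlier lower bound that matches such a trade-off. The
closest results concern gossiping by telephone calls, where calls are
counted and their length is free. Czumaj, G\k{a}sieniec and
Pelc~\cite{CGP98} give asymptotic trade-offs between time and number of
calls, and Labahn~\cite{Labahn95} determines the time needed when the
number of calls is minimum. For allreduce, trade-offs have been computed
by search on particular networks~\cite{Cai21}, and uncoded schedules of
minimum total volume have been analyzed on tori, see~\cite{Lu26} and the
references there. Optimal bandwidth without a limit on the rounds is
studied in~\cite{ZhouSun26,Yang27}.

Our results are expressed in two parameters. For $R=q+k$ rounds, $k\geq
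0$, let
\[
  \sigma=2^R/p \qquad\text{and}\qquad K=p^2/2^R=p/\sigma .
\]
The main result (Theorem~\ref{thm:main}) is that for $R\leq 2q-2$ the
processors together must send at least
\begin{equation}
  \label{eq:main}
  2p+K(\log_2K-2)
\end{equation}
vectors. We assume that the communication pattern is fixed in advance
and that $\oplus$ has a neutral element on a finite domain. Messages may
be arbitrary functions of what the sender knows. For $p=2^q$ the bound
equals the amount sent by the hybrid algorithm, which therefore cannot
be improved by pipelining, unbalanced loads, other communication graphs
or coding. The same algorithm also minimizes computation among the
algorithms that work for every operator. This gives the exact optimal
time of such algorithms in the linear cost model
(Corollary~\ref{cor:time}).

For other $p$ we give two algorithms, one on circulant graphs and one on
a grid. For large $K$ they determine the excess of the least volume over
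$2$ up to a factor $1+o(1)$, unless $\sigma$ is both small and close to
an integer (Corollary~\ref{cor:all}). The excess is about
$\log_2K/\floor{\sigma}$, and the rounding of $\sigma$ is unavoidable.
We also answer the first question for every $p$. For sums in a finite
group, Tr\"aff's algorithm has the fewest possible rounds among
volume-optimal algorithms exactly when $p$ is odd
(Corollary~\ref{cor:parity}).

\section{The Lower Bounds}

Vector elements come from a finite set $A$ with $|A|\geq2$, on which
$\oplus$ has a neutral element $0$. An \emph{algorithm} fixes,
independently of the inputs, who sends to whom in each round
$t=1,\ldots,R$, and the finite set of values that each message can take.
The \emph{view} of a processor consists of its input and the messages it
has received. A message of round $t$ is any function of the sender's
view after round $t-1$, and every final view must determine $W$.

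Sizes and entropies are measured in units of $m\log_2|A|$ bits. The size
of a message is the logarithm of its number of possible values, so a
full vector has size $1$. By adding messages of size $0$, possibly from
a processor to itself, we make each round a permutation: in round $t$,
processor $i$ receives from $f_t(i)$ a message of size $c_t(i)$. Let
$C_t=\sum_ic_t(i)$. The \emph{traffic} $M$ and the volume $B$ are
\[
  M=\sum_{t=1}^RC_t,\qquad B=\sum_{t=1}^R\max_ic_t(i)\geq M/p .
\]

We call an algorithm \emph{plain} if it is a fixed schedule of copying
elements, sending elements and combining elements with $\oplus$ that is
correct for every associative, commutative operator. Plain algorithms
can be run with addition modulo $2$, so all our lower bounds apply to
them. All algorithms in Section~\ref{sec:alg} are plain.

A set $P$ of rounds defines a \emph{path} from each processor $x$. The
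path follows the outgoing message in the rounds of $P$ and waits in the
other rounds. We say that $x$ \emph{reaches} $i$ \emph{through} a set
$E$ of rounds if some $P\subseteq E$ leads from $x$ to $i$. Each $P$
permutes the processors. Hence, through $E$, each processor reaches at
most $2^{|E|}$ processors and is reached by at most $2^{|E|}$. The view
of $i$ after round $t$ is a function of the views after round $u\leq t$
of the processors that reach $i$ through $\{u+1,\ldots,t\}$. In
particular $R=q+k$ with $k\geq0$.

\subsection{The Traffic for a Given Number of Rounds}

In \emph{experiment} $x$, the vector $V_x$ is uniformly random and all
other inputs are $0$, so that $W=V_x$. Let $h^x_t(i)$ be the entropy of
the view of $i$ after round $t$ in this experiment. Then
\begin{gather}
  h_0^x(x)=1,\qquad h^x_0(i)=0\ \text{ for } i\neq x,\qquad
  h^x_R(i)=1\ \text{ for all } i, \label{eq:ends}\\
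  h^x_t(i)\leq h^x_{t-1}(i)+\min\{c_t(i),\,h^x_{t-1}(f_t(i))\} .
  \label{eq:step}
\end{gather}
The first $k+1$ rounds and the last $k+1$ rounds each account for one
vector per processor.

\begin{lemma}
  \label{lem:ends}
  The following holds for every processor $x$.
  \begin{enumerate}
  \item[(a)] The messages received by $x$ in rounds $q,\ldots,R$ have
    total size at least $1$.
  \item[(b)] The messages sent by $x$ in rounds $1,\ldots,k+1$, together
    with the inputs $V_r,r\neq x$, determine $W$. These messages have
    total size at least $1$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Since $2^{q-1}<p$, some processor $j$ does not reach $x$ through the
  first $q-1$ rounds. Then $h^j_{q-1}(x)=0$, and (a) follows
  from~\eqref{eq:ends} and~\eqref{eq:step}.

  Likewise, some processor $j$ is not reached by $x$ through the last
  $q-1$ rounds. Its final view, and thus $W$, is a function of the views
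  after round $k+1$ of the processors other than $x$. These views are
  determined by the data named in (b). In experiment $x$, the messages
  alone therefore determine $V_x$, which has entropy $1$.
\end{proof}

For $k\leq q-2$ the two groups of rounds are disjoint, and between them
lie the $q-k-2$ \emph{middle rounds} $k+2,\ldots,q-1$. In the hybrid
algorithm each middle round has traffic $K$. Another algorithm may use
less, and we must show that it pays for this later. Let
\[
  \Delta=\sum_{t=q}^RC_t-p
\]
be the surplus traffic of the last $k+1$ rounds. By
Lemma~\ref{lem:ends}, $\Delta\geq0$.

The idea of the next lemma is to look only at processors that cannot be
reached from the source without using certain chosen rounds. After $q-1$
rounds these processors know little if the chosen rounds carry little.
We then compare what each of them knows with what it must already know
in order to finish in time. A suitable combination of the two quantities
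can at most double per round.

\begin{lemma}
  \label{lem:key}
  For any $\ell\geq1$ rounds $q-1\geq t_1>t_2>\cdots>t_\ell\geq1$,
  \[
    \Delta+\sum_{j=1}^{\ell}2^{j-1}C_{t_j}\;\geq\;2^\ell K-p\,2^{-k} .
  \]
\end{lemma}

\begin{proof}
  Let $\tau=q-1$, $E=\{1,\ldots,\tau\}\setminus\{t_1,\ldots,t_\ell\}$
  and $N=2^{|E|}=2^{\tau-\ell}$. Note that $2N\leq2^\tau<p$.

  \emph{The first $\tau$ rounds.} For $0\leq t\leq\tau$, let $S^x_t$ be
  the set of processors that $x$ reaches through $E\cap\{1,\ldots,t\}$,
  and let
  \[
    \Phi_t=\sum_x\sum_{i\notin S^x_t}h^x_t(i) .
  \]
  By~\eqref{eq:ends}, $\Phi_0=0$. If $t\in E$ and $i\notin S_t^x$, then
  neither $i$ nor $f_t(i)$ is in $S^x_{t-1}$. As $f_t$ is a permutation,
  \eqref{eq:step} gives $\Phi_t\leq2\Phi_{t-1}$.

  If $t=t_j$, then $S^x_t=S^x_{t-1}$. We bound the minimum
  in~\eqref{eq:step} by $c_t(i)$ when $f_t(i)\in S^x_t$, and by
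  $h^x_{t-1}(f_t(i))$ otherwise. Exactly $t-\ell+j-1$ of the first $t$
  rounds are in $E$, so for each $i$ the former case occurs for at most
  $2^{t-\ell+j-1}$ sources $x$. Hence
  $\Phi_t\leq2\Phi_{t-1}+2^{t-\ell+j-1}C_t$. The added term is doubled
  $\tau-t$ times afterwards, and so
  \begin{equation}
    \label{eq:phi}
    \Phi_\tau\leq N\sum_{j=1}^\ell2^{j-1}C_{t_j} .
  \end{equation}
  Each processor lies in at most $N$ of the sets $S^x_\tau$. Enlarge
  these to sets $S^x$ such that each processor lies in $S^x$ for exactly
  $N$ sources $x$. The sets $S^x$ remain fixed from now on.

  \emph{The remaining rounds.} Define
  \[
    y_t(i)=1-\sum_{u>t}c_u(i),\qquad g^x_t(i)=h^x_t(i)-y_t(i) .
  \]
  Since $y_t(i)=y_{t-1}(i)+c_t(i)$, inequality~\eqref{eq:step} gives
  $g^x_t(i)\leq g^x_{t-1}(i)$. Also $g^x_R(i)=0$, so
  \begin{equation}
    \label{eq:mono}
    0\leq g^x_t(i)\leq g^x_{t-1}(i) .
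  \end{equation}
  Let $z_t(i)=y_t(i)-y_{t-1}(i)-y_{t-1}(f_t(i))$, which does not depend
  on $x$, and write $z^+=\max\{z,0\}$. We have
  \begin{equation}
    \label{eq:plus}
    g^x_t(i)+z_t(i)^+\leq g^x_{t-1}(i)+g^x_{t-1}(f_t(i)) .
  \end{equation}
  For $z_t(i)\geq0$ this is~\eqref{eq:step} with the second term of the
  minimum. For $z_t(i)<0$ it follows from~\eqref{eq:mono}. For
  $t\geq\tau$ put
  \[
    \Gamma_t=\sum_x\sum_{i\notin S^x}g^x_t(i),\qquad Y_t=\sum_iy_t(i) .
  \]
  Let $t>\tau$. For each pair $(x,i)$ with $i\notin S^x$,
  take~\eqref{eq:plus} if $f_t(i)\notin S^x$, and $g^x_t(i)\leq
  g^x_{t-1}(i)$ otherwise. For each $i$, at least $p-2N$ sources $x$ are
  of the first kind. The terms $g^x_{t-1}(f_t(i))$ that occur are
  distinct terms of $\Gamma_{t-1}$, all of whose terms are nonnegative.
  Summing therefore gives
  \[
    \Gamma_t+(p-2N)\sum_iz_t(i)^+\leq2\Gamma_{t-1} .
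  \]
  Moreover $\sum_iz_t(i)^+\geq\sum_iz_t(i)=Y_t-2Y_{t-1}$. The potential
  $\Psi_t=\Gamma_t+(p-2N)Y_t$ thus satisfies $\Psi_t\leq2\Psi_{t-1}$.

  At the end, $\Psi_R=(p-2N)p$. At time $\tau$ we have $Y_\tau=-\Delta$.
  Each processor is outside $S^x$ for exactly $p-N$ sources, so
  $\Gamma_\tau\leq\Phi_\tau+(p-N)\Delta$. Consequently
  \[
    2^{\tau-R}(p-2N)p\leq\Psi_\tau\leq\Phi_\tau+N\Delta .
  \]
  Insert~\eqref{eq:phi} and divide by $N$. The left-hand side becomes
  $2^\ell p^2/2^R-p\,2^{q-R}=2^\ell K-p\,2^{-k}$.
\end{proof}

\begin{theorem}
  \label{thm:main}
  For any $p$ and $0\leq k\leq q-2$, every allreduce algorithm with
  $q+k$ rounds has traffic
  \[
    M\;\geq\;2p+(q-k-1)K-p\,2^{-k}\;\geq\;2p+K(\log_2K-2) .
  \]
\end{theorem}

\begin{proof}
  We claim that
  \begin{equation}
    \label{eq:pay}
    \Delta\geq K-p\,2^{-k}+\sum_{t=k+2}^{q-1}(K-C_t) .
  \end{equation}
  If no middle round has $C_t<K$, this holds because $\Delta\geq0$ and
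  $K\leq p\,2^{-k}$. Otherwise, apply Lemma~\ref{lem:key} to the middle
  rounds with $C_t<K$. Since $2^\ell=1+\sum_{j=1}^{\ell}2^{j-1}$, it
  gives
  \[
    \Delta\geq K-p\,2^{-k}+\sum_{j=1}^\ell2^{j-1}(K-C_{t_j}) .
  \]
  This sum contains all positive terms of the sum in~\eqref{eq:pay},
  each with weight at least $1$, and no others. The claim follows.

  The first $k+1$ rounds have traffic at least $p$ by
  Lemma~\ref{lem:ends}, and the last $k+1$ rounds have traffic
  $p+\Delta$. Adding the $q-k-2$ middle rounds and using~\eqref{eq:pay}
  proves the first inequality. For the second, let
  $\varepsilon=q-\log_2p\in[0,1)$. Then $q-k=\log_2K+2\varepsilon$ and
  $p\,2^{-k}=2^\varepsilon K\leq(1+\varepsilon)K$.
\end{proof}

\paragraph{Example:} Take $m=1$ and logical or as the operator. Every
one-ported gossip schedule then solves allreduce with messages of size
$1$, so~\eqref{eq:main} bounds its number of messages. For $p=2^q$ and
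$k\leq q-2$ this is exact. Binomial trees collect the inputs at $K$
processors, these gossip on a hypercube, and binomial trees spread the
result. This takes $2(p-K)+K\log_2K$ messages.
\medskip

Theorem~\ref{thm:main} gives $B\geq2+(\log_2K-2)/\sigma$. Because the
volume charges each round by its longest message, more can be said when
$\sigma$ is small and not an integer. There are on average $\sigma$
paths from one processor to another, so many pairs have at most
$\floor{\sigma}$ paths, and one of these must be wide.

\begin{theorem}
  \label{thm:floor}
  Let $0\leq k\leq q-2$, $s=\floor{\sigma}$ and $\eta=s+1-\sigma$. Every
  allreduce algorithm with $q+k$ rounds has volume
  \[
    B\geq2+\frac{\log_2(\eta K)-2k-3}{s} .
  \]
\end{theorem}

\begin{proof}
  Let $c_t=\max_ic_t(i)$, and give a set $P$ of rounds the width
  $\min(\{1\}\cup\{c_t:t\in P\})$. Fix $x$. By induction on $t$,
  $h^x_t(i)$ is at most the total width of the sets
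  $P\subseteq\{1,\ldots,t\}$ that lead from $x$ to $i$. The induction
  step is~\eqref{eq:step} combined with
  $\min\{c,\sum_jw_j\}\leq\sum_j\min\{c,w_j\}$ for nonnegative numbers.

  Let $L$ be the set of rounds with $c_t\geq1/s$. If $x$ does not reach
  $i$ through $L$, every path from $x$ to $i$ has width less than $1/s$.
  As $h^x_R(i)=1$, there are at least $s+1$ such paths. Hence
  $(p-2^{|L|})(s+1)\leq2^R=\sigma p$, which gives $2^{|L|}\geq\eta
  p/(s+1)\geq\eta K/2$. At least $|L|-2(k+1)$ middle rounds are in $L$,
  and by Lemma~\ref{lem:ends} the rounds outside the middle contribute
  at least $2$ to the volume.
\end{proof}

\subsection{The Rounds Needed for Optimal Volume}

For $R\geq2q-1$ we assume that $A$ is a group. We use two standard
facts: the messages of a processor determine its input, and Shearer's
entropy inequality~\cite{Shearer86}. Sun~\cite{Sun26} combines the same
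two facts to study secure summation. They give the familiar bound $2p-2$
for coded algorithms as well. What we need in addition is the case of
equality.

\begin{theorem}
  \label{thm:group}
  Let $A$ be a group. Every allreduce algorithm has $M\geq2p-2$, and
  thus $B\geq2-2/p$. If $B=2-2/p$, then $R\geq2q-1$, and if moreover $p$
  is odd, then $R\geq2q$.
\end{theorem}

\begin{proof}
  Let the inputs be independent and uniform. For an unordered pair $e$
  of distinct processors, let $\Pi_e$ be the list of all messages
  between them. Let $\Pi_i$ consist of the $\Pi_e$ with $i\in e$, and
  let $\Pi$ consist of all $\Pi_e$.

  The messages sent and received by a processor $x$ in rounds
  $1,\ldots,k+1$ determine $V_x$. To see this, suppose that two input
  tuples $V,V'$ produce the same such messages, and form $V''$ from $V$
  by replacing $V_x$ with $V'_x$. By induction over the first $k+1$
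  rounds, $x$ has the same view under $V''$ as under $V'$, and all other
  processors have the same views under $V''$ as under $V$. So $x$ sends
  the same messages in these rounds under $V''$ and $V$. By
  Lemma~\ref{lem:ends}(b), $V$ and $V''$ have the same sum, and
  $V_x=V'_x$.

  It follows that $\Pi$ determines all inputs, and $H(\Pi\mid W)=p-1$.
  Also, $\Pi_i$ and the final view of $i$ determine each other and $W$,
  so $H(\Pi_i\mid W)=H(\Pi_i)-1\leq\sum_tc_t(i)$. For any order of the
  pairs,
  \begin{equation}
    \label{eq:shearer}
    H(\Pi_i\mid W)
    =\sum_{e\ni i}H\bigl(\Pi_e\mid W,(\Pi_{e'})_{e'<e,\,e'\ni i}\bigr)
    \geq\sum_{e\ni i}H\bigl(\Pi_e\mid W,(\Pi_{e'})_{e'<e}\bigr) .
  \end{equation}
  Summing over $i$ counts every pair twice, so $M\geq2H(\Pi\mid W)=2p-2$.

  Now let $B=2-2/p$. Then $M=2p-2$, and Lemma~\ref{lem:ends} excludes
  $R\leq2q-2$. Furthermore, \eqref{eq:shearer} holds with equality term
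  by term, for every order. Thus, if $\Pi_e$ with $e=\{i,j\}$ is
  conditioned on $W$ and on any set of other pairs, dropping the pairs
  that do not contain $i$ leaves its entropy unchanged. The same is true
  for $j$. Doing first one and then the other drops all pairs. Hence the
  $\Pi_e$ are mutually independent given $W$.

  Suppose that $p$ is odd and $R=2q-1$, so that $k+1=q$. Some processor
  $x$ is not on a cycle of length two of $f_q$. For each $j\neq x$, at
  most one of $x$ and $j$ sends to the other in round $q$. The messages
  between them in rounds $1,\ldots,q$ are therefore a function of the
  view of one of the two after round $q-1$. That view depends on at most
  $2^{q-1}<p$ inputs, so it is independent of $W$.

  These $p-1$ lists of messages are each independent of $W$, and they
  are mutually independent given $W$. So they are jointly independent of
  $W$. They determine $V_x$, and with it the view of $x$ after round
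  $q$. That view is thus independent of $W$, and $x$ must receive
  messages of total size at least $1$ after round $q$. By
  Lemma~\ref{lem:ends}(b), it sends at least $1$ in the first $q$
  rounds. Hence $B\geq2$, a contradiction.
\end{proof}

\subsection{The Computation for a Given Number of Rounds}

The \emph{work} $G$ of a plain algorithm is its total number of
applications of $\oplus$ to elements, divided by $m$.

\begin{theorem}
  \label{thm:work}
  Every plain allreduce algorithm has work $G\geq p-1$. If $K\geq1$,
  then $G\geq p+K(\log_2K-1)$.
\end{theorem}

\begin{proof}
  Run the algorithm in the free commutative semigroup generated by the
  input elements. Each of the $pm$ output elements is then computed by a
  binary tree whose leaves are the $p$ input elements at that position
  of the vector. No application occurs twice in a tree, since its leaves
  would be repeated.

  Consider an application $v$ performed after exactly $t$ rounds, with
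  $a_v$ leaves below it, that occurs in $b_v\geq1$ trees. These trees
  belong to one position and hence to different processors. By
  reachability, $a_v\leq2^t$ and $b_v\leq\min\{p,2^{R-t}\}$. So
  $p/b_v\geq\max\{1,a_v/\sigma\}$. Charging $1/b_v$ to each tree that
  contains $v$ shows that
  \[
    G\geq p-1+\min_T\sum_{v\in T}(a_v/\sigma-1)^+ ,
  \]
  where $T$ ranges over binary trees with $p$ leaves and $v$ over inner
  nodes.

  Let $\phi(x)=0$ for $x\leq1$ and $\phi(x)=x\log_2x-x+1$ for $x\geq1$.
  This function is convex, and $2\phi(x/2)+(x-1)^+\geq\phi(x)$. Indeed,
  equality holds for $x\leq1$ and for $x\geq2$, and for $1\leq x\leq2$
  the claim is $x\log_2x\leq2(x-1)$, which holds by convexity. By
  induction, the sum for a tree with $n$ leaves is at least
  $\phi(n/\sigma)$: a single leaf has $\phi(1/\sigma)=0$, and otherwise
  the two subtrees contribute at least $2\phi(n/(2\sigma))$ and the root
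  contributes $(n/\sigma-1)^+$. Thus $G\geq p-1+\phi(K)$.
\end{proof}

\section{The Algorithms}
\label{sec:alg}

Each algorithm divides the vectors into at most $p$ equal blocks, and we
assume that the number of blocks divides $m$. A block of a partial result
may be \emph{empty}, meaning that no input has contributed to it. Which
blocks are empty is known in advance, and they are neither sent nor
combined.

\subsection{Exact Optimality of Known Algorithms}

Let $p=2^q$ and $0\leq k\leq q$. The hybrid algorithm~\cite{vdG94} views
the processors as a hypercube. Along each of the first $k$ dimensions,
two neighbors split their current segment in halves, and each receives
and reduces one half. Along each of the other $q-k$ dimensions, they
exchange and reduce their whole segment of $m/2^k$ elements. Then $k$
rounds reverse the splitting. The volume is $2(1-2^{-k})+(q-k)2^{-k}$,
and the work per processor is $(1-2^{-k})+(q-k)2^{-k}$.

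\begin{theorem}
  \label{thm:exact}
  Let $p=2^q$ divide $m$, and let $0\leq k\leq q$. Among plain allreduce
  algorithms with $q+k$ rounds, the least volume and the least average
  work per processor are
  \[
    B_k=2+(q-k-2)2^{-k}\qquad\text{and}\qquad G_k=1+(q-k-1)2^{-k},
  \]
  and the hybrid algorithm attains both. The volume $B_k$ is also least
  among all algorithms, provided that $k\leq q-2$ or $A$ is a group.
\end{theorem}

\begin{proof}
  Here $K=2^{q-k}$. For $k\leq q-2$, Theorem~\ref{thm:main} gives $B\geq
  M/p\geq B_k$. For $k=q-1$ and $k=q$ we have $B_k=2-2/p$, and
  Theorem~\ref{thm:group} applies. Theorem~\ref{thm:work} gives $G/p\geq
  G_k$.
\end{proof}

\paragraph{Example:} For $p=1024$, the least volumes in
$10,11,12,13,14$ rounds are $10$, $5.5$, $3.5$, $2.625$ and $2.25$
vectors. In $18$ rounds the least volume is exactly $2$, and from $19$
rounds on it is $2-2/1024$.
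\medskip

In the linear cost model, a round costs $\alpha$ plus $\beta$ per element
of its longest message. A phase of local computation costs $\gamma$ per
application of $\oplus$ on its busiest processor.

\begin{corollary}
  \label{cor:time}
  Let $p=2^q$ divide $m$. For all $\alpha,\beta,\gamma\geq0$, the least
  time of any plain allreduce algorithm is exactly
  \[
    T(m,p)=\min_{0\leq k\leq q}\left\{(q+k)\alpha
    +\Bigl(2+\frac{q-k-2}{2^k}\Bigr)\beta m
    +\Bigl(1+\frac{q-k-1}{2^k}\Bigr)\gamma m\right\} .
  \]
\end{corollary}

\begin{proof}
  An algorithm takes time at least $\alpha R+\beta mB+\gamma mG/p$, with
  equality for the hybrid algorithm. For $R\leq2q$ apply
  Theorem~\ref{thm:exact}. For $R>2q$, Theorems~\ref{thm:group}
  and~\ref{thm:work} give $B\geq B_q$ and $G/p\geq G_q$.
\end{proof}

For any $n$, Tr\"aff~\cite{Traff24} performs each of reduce-scatter and
allgather on $n$ processors by a plain algorithm with $\ceil{\log_2n}$
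rounds and volume $1-1/n$. This matches Theorem~\ref{thm:group}.

\begin{corollary}
  \label{cor:parity}
  Let $p$ divide $m$. For plain algorithms, and for all algorithms if
  $A$ is a group, the least number of rounds for volume $2-2/p$ is $2q$
  if $p$ is odd and $2q-1$ if $p$ is even.
\end{corollary}

\begin{proof}
  Only the upper bounds remain. For odd $p$, run reduce-scatter and then
  allgather. For even $p$, run reduce-scatter within two groups of $p/2$
  processors. Corresponding processors then exchange and reduce their
  blocks, and each group runs allgather. This takes $2(q-1)+1$ rounds and
  has volume $2(1-2/p)+2/p$.
\end{proof}

\subsection{A Circulant Algorithm for any Number of Processors}

The lower bound suggests that each block should pass through a set of
about $K$ processors that stay busy for about $\log_2K$ rounds.
Algorithm~\ref{alg:circulant} arranges this without any divisibility
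condition on $p$. It begins with the first $h$ rounds of the roughly
halving scheme of~\cite{Traff24} and ends with their reversal. In
between, it uses two sequences of skips with coprime strides $a$ and
$b$, where $ab\approx K$.

Processor $r$ keeps an array $Y$ indexed by integers, initially empty.
Entry $Y[z]$ holds a partial result for block $(r-z)\bmod p$. In the
round $\textsc{Shift}(I,d)$, every processor $r$ sends its entries with
index in $I$ to processor $(r+d)\bmod p$, which adds the entry sent from
index $z$ to its own entry $z+d$. Both entries belong to the same block.
The local operation $\textsc{Keep}(I)$ empties all entries outside $I$.

\begin{algorithm}
  \caption{Circulant allreduce for processor $r$ on a vector $V$ of $p$
    blocks, with parameters $h,t,t',a,b$. Here $n_u=\ceil{p/2^u}$,
    $n=n_h$ and $e=n+ab$.}
  \label{alg:circulant}
  \begin{algorithmic}
    \Procedure{CoprimeAllReduce}{$V,W$}
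    \For{$z=0,\ldots,p-1$} $Y[z]\gets V[(r-z)\bmod p]$
    \EndFor
    \For{$u=1,\ldots,h$} $\textsc{Shift}([n_u,n_{u-1}),\,-n_u)$
    \Comment Halving
    \EndFor
    \State $\textsc{Keep}([0,n))$
    \For{$u=t-1,\ldots,0$}
    $\textsc{Shift}([n-a(2^{u+1}-1),\,e-a2^u),\,a2^u)$
    \Comment Stride $a$
    \EndFor
    \State $\textsc{Keep}([n,e))$
    \For{$u=0,\ldots,t'-1$} $\textsc{Shift}([n,\,e+b(2^u-1)),\,b2^u)$
    \Comment Stride $b$
    \EndFor
    \State $\textsc{Keep}([e,e+n))$
    \For{$u=h,\ldots,1$} $\textsc{Shift}([e,\,e+n_{u-1}-n_u),\,n_u)$
    \Comment Doubling
    \EndFor
    \For{$z=e,\ldots,e+p-1$} $W[(r-z)\bmod p]\gets Y[z]$
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:circulant}
  Let $h,t,t'\geq0$ and $n=\ceil{p/2^h}$. Let $a,b\geq1$ be coprime with
  $n+ab\leq\min\{a2^t,b2^{t'}\}$. Algorithm~\ref{alg:circulant} solves
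  allreduce in $2h+t+t'$ rounds with
  \[
    pB\leq2(p-n)+(t+t')ab+a2^t+b2^{t'} .
  \]
  If $K$ exceeds an absolute constant and $\sigma\geq\log_2K$, the
  parameters can be chosen such that there are $R$ rounds and
  $B\leq2+(\log_2K+O(\log\log K))/\sigma$.
\end{theorem}

\begin{proof}
  Fix a block $j$, and let $Y[z]$ denote its entry at processor
  $(j+z)\bmod p$. After the halving phase, the entries $x_z$, $0\leq
  z<n$, sum to the result for the block. Let all other $x_z$ be empty.

  Let $J_u=[n-a(2^u-1),e)$. The round with skip $a2^u$ updates exactly
  the entries in $J_u$, from entries in $J_{u+1}$. By downward induction
  on $u$, after this round each $Y[z]$ with $z\in J_u$ is the sum of the
  $x_{z-la}$ over the multiples $l$ of $2^u$ in $[0,2^t)$. For $z\in
  J_0=[n,e)$ and $0\leq v<n$ we have $0<z-v<e\leq a2^t$. So $Y[z]$
  becomes the sum of all $x_v$ with $v\equiv z\pmod a$.

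  In the phase with stride $b$, all nonempty entries are sent in every
  round. Entry $w$ thus becomes the sum of the kept entries with indices
  $w-lb$, $0\leq l<2^{t'}$. For $w\in[e,e+n)$ and $z\in[n,e)$ we have
  $0<w-z<e\leq b2^{t'}$, so this sum is over all $z\in[n,e)$ with
  $z\equiv w\pmod b$. Since $a$ and $b$ are coprime, these indices cover
  each residue modulo $a$ exactly once. Hence $Y[w]$ is the result for
  the block. The doubling phase copies it to the $p$ consecutive indices
  $[e,e+p)$, and thereby to every processor.

  Halving and doubling each send $p-n$ blocks per processor. The rounds
  with skips $a2^u$ and $b2^u$ send at most $ab+a(2^u-1)$ and
  $ab+b(2^u-1)$ blocks, respectively. Summing gives the first bound.

  For the second, choose $h\geq 0$ such that
  $\lambda=\sigma/2^h\in[\log_2K,2\log_2K)$. Then $n=\ceil{\lambda K}$,
  and $\rho=R-2h$ satisfies $2^\rho=\lambda^2K$. Take
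  \[
    t=\ceil{\rho/2},\qquad t'=\floor{\rho/2},\qquad
    a=\ceil{(n+2K)/2^t},\qquad b=2^{t-t'}a+1 .
  \]
  Then $a$ and $b$ are coprime. As $2^t=O(\sqrt K\log K)$, for large $K$
  we have
  \[
    n+2K\leq a2^t\leq b2^{t'}\leq n+2K+2^{t+1}\leq(\lambda+3)K .
  \]
  Hence $ab\leq(1+3/\lambda)^2K\leq2K$, so the parameters are admissible,
  and
  \[
    pB\leq2p+6K+(\log_2K+2\log_2\lambda)(1+3/\lambda)^2K
    =2p+K(\log_2K+O(\log\log K)) . \qedhere
  \]
\end{proof}

\subsection{An Algorithm for Few Extra Rounds}

For small $\sigma$, Theorem~\ref{thm:floor} calls for messages of size
about $1/\floor{\sigma}$. We assign to each processor a set of blocks,
its \emph{window}, such that neighbors have almost the same window. The
recurrence below is the one behind round-optimal
allreduce~\cite{BKS93,Traff23}. Part (b) runs it backwards, and is close
to the overlay of shifted reductions in~\cite{KolmakovZhang20}.

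\begin{lemma}
  \label{lem:window}
  Let $n\leq2^t$ processors be arranged in a cycle, with windows $I_r$.
  Suppose that any $d$ consecutive windows together contain at most
  $w(d)$ blocks, where $w$ is nondecreasing. Each of the following tasks
  has a plain algorithm with $t$ rounds.
  \begin{enumerate}
  \item[(a)] Processor $r$ has input only for the blocks in $I_r$, and
    every processor obtains the sums of all blocks.
  \item[(b)] Every processor has input for all blocks, and processor $r$
    obtains the sums of the blocks in $I_r$.
  \end{enumerate}
  The messages of the successive rounds have at most
  $w(1),w(2),w(4),\ldots,w(2^{t-1})$ blocks for (a). The same bounds hold
  in reverse order for (b).
\end{lemma}

\begin{proof}
  Write $+$ for $\oplus$, and let $\theta$ be the cyclic shift $(\theta
  X)_r=X_{r-1}$. Let $n_u=\ceil{n/2^{t-u}}$ and
  $d_u=\floor{n_u/2}\leq2^{u-1}$. Let $\epsilon_u=1$ if $n_u$ is even and
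  $\epsilon_u=0$ otherwise. The polynomials
  $F_u=\theta+\theta^2+\cdots+\theta^{n_u-1}$ satisfy
  \[
    F_0=0,\qquad F_u=F_{u-1}+\theta^{d_u}(\epsilon_u+F_{u-1}) ,
  \]
  and $(1+F_t)V$ is the sum of all inputs at every processor.

  For (a), processor $r$ holds $(F_{u-1}V)_r$ before step $u=1,\ldots,t$.
  It sends $((\epsilon_u+F_{u-1})V)_r$ to $r+d_u$, which adds it to its
  own value. The message is a sum over $d_u$ consecutive processors, so
  it is empty outside their windows. Finally, each processor adds its own
  input.

  For (b), start with $X=Y=V$. For $u=t,\ldots,1$, obtain
  $T=\theta^{d_u}Y$ in one round, and set $X\gets X+\epsilon_uT$ and
  $Y\gets Y+T$. By the recurrence, the new value of $X+F_{u-1}Y$ equals
  the old value of $X+F_uY$. So in the end $X=(1+F_t)V$.

  It suffices to hold, before step $u$, the value $X_r$ on $I_r$ and the
  value $Y_r$ on $I_{r+1}\cup\cdots\cup I_{r+n_u-1}$. To maintain this,
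  processor $r$ needs $T_r=Y_{r-d_u}$ only on the $d_u$ windows
  $I_{r+1-\epsilon_u},\ldots,I_{r+n_{u-1}-1}$. The sender holds these
  blocks, because $d_u\geq\epsilon_u$ and $n_u-d_u=n_{u-1}$.
\end{proof}

\begin{theorem}
  \label{thm:grid}
  Let $R=t+t'$, $a=\ceil{p/2^t}$ and $b=\ceil{p/2^{t'}}$. For every
  integer $s\geq1$ with $sab\leq p$, there is a plain allreduce algorithm
  on $sab$ blocks with $R$ rounds and volume at most $(R+2\sigma)/s$.
\end{theorem}

\begin{proof}
  Place $s$ processors, called \emph{holders}, in each cell of a grid
  with $a$ rows and $b$ columns. Deal the remaining processors cyclically
  to the rows, and also cyclically to the columns. A row then has at most
  $\ceil{p/a}\leq2^t$ processors, and a column at most
  $\ceil{p/b}\leq2^{t'}$.

  Number the blocks modulo $sab$, and number rows, columns and the
  holders of a cell from $0$. Holder $l$ of cell $(i,j)$ gets the window
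  of $ab$ cyclically consecutive blocks starting at $ib+ja+lab$. All
  other processors get empty windows. The windows of each cell partition
  the blocks.

  In row $i$ the starting points are $ib+a(j+lb)$, which are equally
  spaced at distance $a$. Arrange the row in a cycle with the holders in
  the order of their starting points. Then any $d$ consecutive windows
  contain at most $ab+(d-1)a$ blocks. In column $j$ the starting points
  are $ja+b(i+la)$, and the corresponding bound is $ab+(d-1)b$.

  First run Lemma~\ref{lem:window}(b) in all rows. Each holder obtains
  the sum of its row on its window. Then run Lemma~\ref{lem:window}(a) on
  these sums in all columns. For each block and each row, exactly one
  holder in a given column contributes that row's sum, so every processor
  obtains $W$. The volume is at most
  \[
    \frac{(t\,ab+a2^t)+(t'ab+b2^{t'})}{sab}
    =\frac{R+2^t/b+2^{t'}/a}{s}\leq\frac{R+2\sigma}{s} . \qedhere
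  \]
\end{proof}

\paragraph{Example:} Let $p=40000$ and $R=17$, one round more than the
minimum. With $t=9$ and $t'=8$ we get $a=79$ and $b=157$, and can take
$s=3$. The volume is below $7.86$. Halving within pairs, running the
algorithm of~\cite{BKS93} on each half of the vector and reassembling
gives $8.5$. The formula of~\cite{KolmakovZhang20} gives more than $14$.
\medskip

The two algorithms together meet the lower bounds.

\begin{corollary}
  \label{cor:all}
  Let $R\geq q$ and let $K$ exceed an absolute constant. Suppose that
  $\sigma\geq\log_2K$, or that $\sigma$ has distance at least $1/\log_2K$
  from every integer. Then the least volume of allreduce in $R$ rounds is
  \[
    2+\frac{\log_2K+O(\log\log K)}{\floor{\sigma}} ,
  \]
  with an absolute implied constant. The lower bound holds for all
  algorithms and all $m$. The upper bound holds for a plain algorithm
  with at most $p$ equal blocks.
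\end{corollary}

\begin{proof}
  Since $2<K\leq2^{q-k}$, we have $k\leq q-2$. If $\sigma\geq\log_2K$,
  apply Theorems~\ref{thm:main} and~\ref{thm:circulant}. Replacing
  $\sigma$ by $\floor{\sigma}$ changes the numerator by $O(1)$.

  Otherwise $k\leq\log_2\sigma\leq\log_2\log_2K$ and $\eta\geq1/\log_2K$,
  and Theorem~\ref{thm:floor} gives the lower bound. In
  Theorem~\ref{thm:grid} take $t=\ceil{R/2}$ and $s=\floor{\sigma}$. Then
  $ab=K+O(\sqrt K)$, so for large $K$,
  \[
    sab\leq\sigma K-K/\log_2K+O(\sqrt K\log K)\leq p .
  \]
  The upper bound follows from $R=\log_2K+2\log_2\sigma$ and
  $2\sigma\leq2s+2$.
\end{proof}

\section{Consequences for MPI Implementations}

When the number of processes is a power of two that divides $m$,
Corollary~\ref{cor:time} reduces the design of an operator-independent
\textsf{MPI\_Allreduce}, within the linear cost model, to the choice of
one integer. Going from $k$ to $k+1$ changes the time by
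\[
  \alpha-2^{-k-1}\bigl((q-k-1)\beta+(q-k)\gamma\bigr)m .
\]
This is nondecreasing in $k$, so one should keep halving while it is
negative. A plain algorithm that is faster on a real machine must use
something outside the model, such as several ports, rounds that are not
synchronized, or overlap of computation with communication.

Algorithm~\ref{alg:circulant} runs the same code on all processes, and
each round is one \textsf{MPI\_Sendrecv} on a consecutive range of
blocks. The algorithm of Theorem~\ref{thm:grid} runs on row and column
communicators. In both, different processes may add the same terms in
different orders, so floating-point results can differ between
processes. Their guarantees are mainly of interest for large $p$, and we
have not measured their performance.

\section{Summary}

We determined the exact trade-off between rounds and volume for
synchronous, one-ported allreduce when $p$ is a power of two, and with it
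the optimal time of plain algorithms in the linear cost model. The
central lower bound~\eqref{eq:main} holds for every $p$, for up to $2q-2$
rounds, and with arbitrary coding. For sums in a finite group we also
found, for every $p$, the exact number of rounds needed for optimal
volume.

For general $p$ and large $K$, two new algorithms match the leading term
of the volume in excess of $2$, with one exception that remains open:
$\sigma<\log_2K$ within $1/\log_2K$ of an integer. An instance is
$p=2^j+1$ in $j+1$ rounds. The lower-order terms for general $p$, and the
exact trade-off with several ports, also remain open.

\end{document}
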